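# The strength of cutset inequalities for capacitated survivable network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that fractional capacities on the edges of a connected undirected graph can be rounded to integers so that, after any $k$ edges are deleted, every cut of fractional capacity at least one has at least as much integer capacity. The cost is $O(k^5)$ times the fractional cost plus $O(k)$ times that of a minimum spanning tree. As a consequence, when $k$ is fixed and the demands connect all vertices, survivable network loading under $k$ edge faults reduces, with a constant loss, to network loading without faults. For fixed $k$ and a connected demand graph, the flow formulation with cutset inequalities has worst-case integrality gap $\Theta(\log n/\log\log n)$.

## 1 Introduction.

In the network loading problem one buys integer capacities on the edges of a graph, as cheaply as possible, so as to carry a multicommodity demand $d$. In the survivable version a demand $d^F\le d$ must still be carried after the deletion of a set $F$ of at most $k$ edges. Cutting-plane methods for this problem are built on the inequalities

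$$x(\delta(S)\setminus F)\ \ge\ \lceil d^F(S)\rceil, \tag{1}$$

where $\delta(S)$ is the cut defined by a vertex set $S$, and $d^F(S)$ is the demand that must cross it. See [4], [21], [25].

Bienstock and Muratore [4] described the integer hull of these inequalities for one cut and single faults. They also reported that separating their inequalities greatly improves the lower bound for a whole network. This leaves open how good such a bound can be. Different cuts share edges, and the right-hand sides in (1) need not be weakly supermodular. Moreover, a fault destroys all the capacity on an edge, so a rounding cannot freely concentrate capacity.

We prove that all the inequalities (1) can be rounded together. Provided every cut requires at least one unit in the absence of faults, the system has integrality gap $O(k^5)$ for *arbitrary* integer right-hand sides (Section 2). In Section 3 we deduce that, when the demands connect all vertices,

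$$\max\{\mathrm{OPT}_0,\mathrm{CUT}\}\ \le\ \mathrm{OPT}\ \le\ O(\log (k+1))\,\bigl(\mathrm{OPT}_0+k^5\,\mathrm{CUT}\bigr).$$

Here $\mathrm{OPT}$ and $\mathrm{OPT}_0$ are the optima with and without faults, and $\mathrm{CUT}$ is the value of the linear program given by (1) alone. So for fixed $k$ the cutset inequalities account for the whole cost of survivability, up to a constant factor. The flow formulation with (1) then has gap $O(\log n/\log\log n)$. This is best possible even if the integer hull of (1) for every single cut is added. The gap is constant if, in addition, the graph is planar or the demands have a common source.

Section 4 extends the $O(\log n/\log\log n)$ bound to connected demand graphs that omit some vertices. It also treats $k=1$ with no assumption on the demands. Vertex faults are covered only in graphs of bounded degree, where they are sets of edge faults.

The closest earlier results are the following. Without faults, Lau and Zhou [18] round a fractional vector so as to dominate all its cuts, at an additive cost of order $n\max_e c_e$. Random sampling in the manner of Karger [16] loses a factor that grows with $n$. Jain's factor of two [15] requires weakly supermodular requirements. For explicit lists of faults, with only connectivity required, logarithmic and polylogarithmic ratios appear in [1] and [11]. Brightwell, Oriolo and Shepherd [7] study a single commodity. Chekuri, Gupta, Kumar, Naor and Raz [10] approximate the backup capacity needed to bypass failed edges of a given primary network. We know of no earlier bound independent of $n$ for the general system (1), even for $k=1$. Borrowed techniques are credited where they are used.

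## 2 The cutset model.

Throughout, $G=(V,E)$ is a connected undirected graph on $n$ vertices, possibly with parallel edges. The costs are $c\ge 0$, and $\mathrm{mst}$ is the cost of a minimum spanning tree. Given an integer $k\ge1$, a *fault* is a set of at most $k$ edges, possibly empty. Constants in $O(\cdot)$ are absolute, while those in $O_k(\cdot)$ may depend on $k$.

Our main result is the following.

**Theorem 2.1** *For every $x\in R_+^E$ there is $z\in Z_+^E$ with $cz\le O(k^5)\,cx+O(k)\,\mathrm{mst}$ such that, for every $S\subseteq V$ and every fault $F$,*

$$x(\delta(S)\setminus F)\ge 1\quad\Longrightarrow\quad z(\delta(S)\setminus F)\ge x(\delta(S)\setminus F).$$

*For rational data, a randomized polynomial-time algorithm finds such a $z$, with the cost bound holding in expectation.*

Given nonnegative integers $b(S,F)$, consider the system

$$x(\delta(S)\setminus F)\ \ge\ b(S,F)\quad \forall S\subseteq V,\ \forall\text{ faults }F,\qquad x\ge0. \tag{2}$$

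For $k=1$ this includes the case where every cut carries its own copy of the basic system of [4], with its own parameters $L$ and $D$.

**Corollary 2.2** *Suppose $b(S,\emptyset)\ge1$ whenever $\emptyset\ne S\ne V$. If $x$ satisfies (2), then (2) has an integer solution of cost $O(k^5)\,cx$.*

Proof. Since every cut has $x$-value at least one, $\mathrm{mst}\le 2cx$ [14]. Apply Theorem 2.1. ■

**Example 2.3** *On $N>k$ parallel edges of unit cost, $x_e=1/(N-k)$ leaves one unit after every fault, whereas an integer solution costs $k+1$. So the factor must grow with $k$.*

*Next take a matching of $2N$ unit-cost edges with $x_e=1/N$, and join a hub to all vertices by edges of cost $N$ with $x_e=0$. Any $N$ matching edges form a cut together with some hub edges. Hence $cz\ge N$ although $cx=2$, and the term $\mathrm{mst}$ cannot be dropped. Making the hub edges free and deleting the hub shows that the theorem is false for vertex faults of unbounded degree.*

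We now turn to the proof. If $cx+\mathrm{mst}=0$, take $z=\lceil x\rceil$. Otherwise, after slightly raising the zero costs and rescaling, we may assume that all costs exceed 1. Put $\beta=500k$ and $\rho_i=\beta^i$. The *level* of an edge $e$ is the least $i$ with $c_e\le\rho_i$, and we write $\rho(e)=\rho_i$. Thus $c_e\le\rho(e)\le\beta c_e$.

At each level we will merge nearby edge ends along a spanning tree and sparsify the resulting graph. A fault in the tree can disrupt the merging at every level at once. The main task is to keep these errors from adding up over the levels.

### 2.1 A spanning tree

The potential argument in the next lemma is in the spirit of those used for light spanners [6], [9], [19].

**Lemma 2.4** *There are a spanning tree $T$ with $c(T)\le2\,\mathrm{mst}$ and vertex sets $N_i$ with $\sum_i\rho_i|N_i|=O(\mathrm{mst})$ such that the following holds, with distances measured in $T$. For each edge $ab$ of level $i$, either $d_T(a,b)\le26\rho_i$, or both $a$ and $b$ are within $26\rho_i$ of $N_i$.*

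Proof. We maintain a spanning tree $T$ and a subtree $C$ of $T$, the *core*. Initially both equal a minimum spanning tree. There is one phase for each level, in increasing order. At the start of phase $i$ every vertex is within $\rho=\rho_i$ of $C$.

Call an edge *heavy* if it costs more than $\rho$. A phase inserts only edges of its own level, so the heavy edges of $T$ belong to the initial tree. If $\eta_i$ is their number, then $\sum_i\rho_i\eta_i\le2\,\mathrm{mst}$.

*Pruning.* Delete leaves of $C$ as long as all vertices of $C$ stay within $2\rho$ of what remains. Let $C'$ be the result, and let $\Delta_i=c(C)-c(C')$. Let $\pi(v)$ be the vertex of $C'$ nearest to $v$, so that $d_T(v,\pi(v))\le3\rho$. If $C'$ is a single vertex, all distances are at most $6\rho$ and the phase ends, with the sets $X_i$ and $X_i'$ below empty.

Otherwise, let $u$ be a leaf of $C'$ whose edge is not heavy. Since $u$ cannot be deleted, some vertex $v$ of $C$ has $\pi(v)=u$ and $d_T(v,u)>\rho$. These paths are disjoint and have been pruned, so $C'$ has at most $\Delta_i/\rho+2\eta_i$ leaves. Call a vertex of $C'$ *special* if its degree in $C'$ is not two, or if it meets a heavy edge of $C'$. There are at most $2\Delta_i/\rho+6\eta_i$ special vertices.

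*Exchanges.* Call a level-$i$ edge *long* if its ends are more than $26\rho$ apart in $T$. Let $X_i$ be a maximal set of ends of long edges with pairwise distances greater than $26\rho$. For $a\in X_i$ fix a long edge $ab_a$, and let $\sigma(a)$ be the set of vertices of $C'$ within $10\rho$ of $\pi(a)$. These sets are disjoint, and $\pi(b_a)\notin\sigma(a)$.

Discard $a$ if $\sigma(a)$ contains a special vertex. For each remaining $a$, the set $\sigma(a)$ is a path of vertices of degree two, extending more than $9\rho$ on each side of $\pi(a)$. Draw an arc $a\to a'$ if $\pi(b_a)\in\sigma(a')$. Out-degrees are at most one, so there is an independent set $X_i'$ containing at least a third of the remaining vertices. Hence

$$\rho_i|X_i|\ \le\ 2\Delta_i+6\rho_i\eta_i+3\rho_i|X_i'|. \tag{3}$$

Starting with the core $C'$, process each $a\in X_i'$ in turn, keeping $\pi$ fixed. The core path from $\pi(a)$ to $\pi(b_a)$ begins with one half $H$ of $\sigma(a)$. In $T$, replace the first edge of $H$ by $ab_a$. From the core, remove the edges and interior vertices of $H$. Add to it the edge $ab_a$ and the tree paths from $a$ to $\pi(a)$ and from $b_a$ to $\pi(b_a)$.

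The paths from $v$ to $\pi(v)$ contain no edge of $C'$, so they stay in $T$. Therefore the replaced edge separates $a$ from $b_a$, and $T$ remains a spanning tree. The core remains connected, and its cost drops by at least $9\rho-7\rho=2\rho$. For every other $a'\in X_i'$, disjointness and independence ensure that the core edges at $\sigma(a')$ are unchanged and that $\pi(b_{a'})$ stays in the core. So the process can continue. At its end every vertex is within $13\rho\le\rho_{i+1}$ of the core.

*Accounting.* The total drop in the cost of the core gives $\sum_i(\Delta_i+2\rho_i|X_i'|)\le\mathrm{mst}$. In particular, the final tree costs at most $2\,\mathrm{mst}$. Let $N_i$ consist of $X_i$ and the ends of all edges removed from $T$ in phases $i,i+1,\dots$. By (3) and a geometric sum, $\sum_i\rho_i|N_i|=O(\mathrm{mst})$.

Let $ab$ have level $i$. At the start of phase $i$, tree paths of length at most $26\rho_i$ joined $a$ to $b$, or joined each of them to $X_i$. If such a path does not survive in the final tree, follow it from $a$ or from $b$ up to its first missing edge. This leads to a vertex of $N_i$. ■

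### 2.2 A single level

Consider a multigraph $\Gamma$, with loops allowed, in which the edge ends at each node are linearly ordered. A *labeling* $\phi$ gives each end the value 0 or 1. It *cuts* an edge if the two ends get different values, and it *splits* a node if it is not constant on the ends at that node. We write $x[\phi]$ for the $x$-weight of the cut edges, and $B[\phi]$ for the number of cut edges in a set $B$. Each end has the weight of its edge.

**Lemma 2.5** *Suppose $\Gamma$ has $\nu$ nodes, and the ends at each node weigh at most 2 in total. There is a set $B$ of at most $57k\nu$ edges, containing the first and last edge at each node, such that every labeling $\phi$ that splits at most $2k$ nodes satisfies the following.*

*(a) $x[\phi]\le18B[\phi]+40k$.*

*(b) If $B[\phi]=0$ and $\phi$ changes value at most once along the order at each node, then every cut edge has both ends at split nodes.*

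Proof. Put the first and last edges in $B$. By the theorem of Batson, Spielman and Srivastava [3], there are weights $w\ge0$, positive on at most $4\nu$ edges, with $x(\delta(U))\le w(\delta(U))\le9x(\delta(U))$ for every node set $U$. Add these edges to $B$. Each node has $w$-degree at most 18. Let $\phi_0$ be obtained from $\phi$ by setting all labels at split nodes to 0. Then

$$x[\phi]\le x[\phi_0]+4k\le w[\phi_0]+4k\le w[\phi]+40k\le 18B[\phi]+40k,$$

which is (a).

Let $\bar\Gamma$ be the underlying simple graph. By Nagamochi and Ibaraki [24], it has a spanning subgraph with at most $(2k+1)\nu$ edges that has the same components as $\bar\Gamma$ after the deletion of any set of at most $2k$ nodes. Add to $B$ one edge of $\Gamma$ for each edge of this subgraph.

Order the neighbors of each node $P$ by the first end at $P$ that leads to them. Call a pair $(P,Q)$ *essential* if, for some set $X\ni P$ of at most $2k$ nodes, $Q$ is the earliest neighbor of $P$ in a component of $\bar\Gamma-X$. This can be tested by a minimum vertex cut computation. For each essential pair, add to $B$ the first edge at $P$ that leads to $Q$.

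We count these pairs by random sampling, as in [5]. Independently make each node red with probability $p=1/(4k)$, blue with probability $p$, and uncolored otherwise. Fix one set $X$ for each essential pair. Keep the pair if $P$ is red, $Q$ is blue and $X-P$ is uncolored. This has probability at least $p^2(1-2p)^{2k-1}\ge p^2/3$.

The kept pairs form a forest. Indeed, a cycle would pass through a red node $P$ with neighbors $Q'$ and $Q$, say with $Q'$ earlier. The rest of the cycle would join $Q$ to $Q'$ while avoiding the set $X$ of $(P,Q)$, which is impossible. The expected number of colored nodes is $2p\nu$, so there are at most $6\nu/p=24k\nu$ essential pairs.

Repeat this construction with the orders reversed. Now $|B|\le(50k+7)\nu\le57k\nu$.

For (b), let $X$ be the set of split nodes. Since $B[\phi]=0$, the labeling is constant on each component $K$ of $\bar\Gamma-X$. At a node $P\in X$, the first and the last end leading to $K$ belong to edges of $B$, so both carry the label of $K$. As $\phi$ changes at most once at $P$, so do all ends between them. Thus no edge meeting $K$ is cut. ■

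### 2.3 All levels together

In this subsection $T$ is a spanning tree with edge lengths $\ell\ge0$. We are given a nonempty set $L$ of non-tree edges, called *links*, with weights $0\le x_e\le1$ and highest level $h$. We are also given vertex sets $N_1,\dots,N_h$ such that both ends of each level-$i$ link are within $\ell$-distance $26\rho_i$ of $N_i$. Put

$$\Phi=\sum_{e\in L}\rho(e)x_e+\sum_{i\le h}\rho_i|N_i|.$$

Root $T$ and list the $2|L|$ link ends in the preorder of their vertices, breaking ties arbitrarily. An end has the level and weight of its link. A *gap* is a position between two consecutive ends. The ends below a tree edge $g$ form an interval, which is bounded by at most two gaps, the *gaps of $g$* (none if the interval is empty). The edge $g$ lies on the tree path between two ends if and only if exactly one gap of $g$ lies between them.

We build nested partitions $\mathcal P_h,\dots,\mathcal P_1$ of the list into intervals, called *pieces*, together with sets $B_i$ of level-$i$ links. Start with $\mathcal P_{h+1}$ consisting of one piece, and $B_{h+1}=\emptyset$. Obtain $\mathcal P_i$ from $\mathcal P_{i+1}$ as follows.

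1. Scan the list. Cut whenever the ends of level at least $i$ seen since the last cut of this step weigh more than 1.
2. If $N_i\ne\emptyset$, remove $|N_i|-1$ edges from $T$ so that each vertex stays connected to a nearest member of $N_i$. Cut at the gaps of these edges.
3. Cut on both sides of each end of a link in $B_{i+1}$.

Let $B_i$ be given by Lemma 2.5 for the graph whose nodes are the pieces of $\mathcal P_i$ and whose edges are the level-$i$ links. Let $\mathcal P_0$ be the partition into singletons. The three steps give:

* **(P1)** In a piece of $\mathcal P_i$, the ends of level at least $i$ weigh at most 2.
* **(P2)** In a piece of $\mathcal P_i$, any two ends of level $i$ are within $\ell$-distance $52\rho_i$.
* **(P3)** For $i<j$, each end of a link in $B_j$ is a singleton piece of $\mathcal P_i$.

Let $n_i=|\mathcal P_i|$, and let $L_{\ge i}$ be the set of links of level at least $i$. Then

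$$n_i\le n_{i+1}+4|B_{i+1}|+2|N_i|+2x(L_{\ge i}).$$

For $i<h$ the first two terms total at most $229k\,n_{i+1}\le\beta n_{i+1}/2$. For $i=h$ they total $1\le|N_h|$. Multiplying by $\rho_i$ and summing gives $\sum_{i\le h}\rho_in_i=O(\Phi)$. Consequently

$$\sum_i\rho_i|B_i|=O(k\Phi). \tag{4}$$

For an end $p$ of level $i$, *its piece* is the piece of $\mathcal P_i$ that contains it. Let $l(p)$ and $r(p)$ be the first and last level-$i$ ends of that piece. Both belong to links of $B_i$. The two *flanks* of a gap $t$ are

$$\mathrm{Left}(t)=\{p:\ p<t<r(p)\},\qquad \mathrm{Right}(t)=\{p:\ l(p)<t<p\}.$$

Given flanks $A,A'$ and an interval $J$ of levels, the corresponding *chain* is the set of links with level in $J$, first end in $A$, and second end in $A'$. By (P1), each level contributes weight at most 2 to a chain.

The next proof adapts the quasi-uniform sampling method of Varadarajan [26] and of Chan, Grant, Könemann and Sharpe [8].

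**Lemma 2.6** *There is a random set $R\subseteq L$ that always meets every chain of weight at least 2, and satisfies $\Pr[e\in R]=O(x_e)$ for each link $e$.*

Proof. Let $s_0\ge1$ be least with $16^{s_0}\ge|L|$. Let $R_{s_0}$ contain $\lfloor16^{s_0}x_e\rfloor$ copies of each link $e$, and fix an ordering of all copies by nondecreasing level. For $s=s_0-1,\dots,1$, form $R_s$ by keeping each copy in $R_{s+1}$ independently with probability $1/16$.

Put $q_s=16^s-8^s$. If a chain has at least $q_{s+1}$ copies in $R_{s+1}$, call the first $q_{s+1}$ of them an *$s$-block*. The block is *bad* if fewer than $q_s$ of its copies lie in $R_s$. Let $R$ consist of the links that have a copy in $R_1$, together with the first link of every bad block.

A chain of weight at least 2 has at least $q_{s_0}$ copies in $R_{s_0}$. If none of its blocks is bad, it has at least $q_1>0$ copies in $R_1$. In either case it meets $R$.

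Given $R_{s+1}$, the expected number of surviving copies of an $s$-block is $16^s-8^s/2$. By Chernoff's bound, the block is bad with probability at most $\exp(-4^s/8)$.

We next count the $s$-blocks that begin with a given copy $f$, of level $i$ and with ends $a,b$. Such a block comes from flanks $A\ni a$ and $A'\ni b$. It consists of the first $q_{s+1}$ copies in $R_{s+1}$, from $f$ onward, whose ends lie in $A$ and $A'$. So it is determined by the traces of $A$ and $A'$ on the ends of level at least $i$ that occur in $R_{s+1}$.

Let $P$ be the piece of $a$. The gap $t$ defining $A$ satisfies $l(a)<t<r(a)$, so $P$ is not a singleton. For an end $p$ of level above $i$, (P3) shows that $l(p)$ and $r(p)$ lie outside $P$. For an end $p$ of level $i$, they either lie outside $P$ or equal $l(a)$ and $r(a)$. In all cases their positions relative to $t$ do not depend on the choice of $t$.

The trace of $A$ is therefore determined by its type, Left or Right, and by the position of $t$ among the $Y_a$ ends of level at least $i$ that lie in $P$ and occur in $R_{s+1}$. Define $Y_b$ likewise. At most $4(Y_a+1)(Y_b+1)$ blocks begin with $f$.

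Condition on $f\in R_{s+1}$. By (P1), $Y_a$ is at most 2 plus a sum of independent variables in $[0,2]$ with total mean at most $2\cdot16^{s+1}$. So $Y_a$, and likewise $Y_b$, has second moment $O(16^{2s})$. The expected number of blocks beginning with $f$ is thus $O(16^{2s})$. Finally, a link $e$ has at most $16^{s+1}x_e$ copies in $R_{s+1}$ in expectation. Hence

$$\Pr[e\in R]\ \le\ x_e\Bigl(16+\sum_{s\ge1}O(16^{3s})\exp(-4^s/8)\Bigr)=O(x_e).\qquad ■$$

**Proposition 2.7** *There are $Z\subseteq L$ and $m\in R_+^T$ with $\sum_{e\in Z}\rho(e)+\ell m=O(k\Phi)$ such that, for every $S$ and every fault $F$,*

$$x(L\cap\delta(S))\ \le\ O(k^2)\Bigl(|(Z\cap\delta(S))\setminus F|+m\bigl((T\cap\delta(S))\setminus F\bigr)+k\Bigr). \tag{5}$$

Proof. Let $Z=R\cup\bigcup_iB_i$. For each end $p$ of each link $e$, add $x_e+1_Z(e)$ to $m$ along the tree path from $p$ to $l(p)$. By (4), Lemma 2.6 and (P2), the cost bound holds in expectation. We show that (5) holds for every outcome.

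Fix $S$ and $F$, and put

$$F'=T\cap\delta(S)\cap F,\qquad U=(T\cap\delta(S))\setminus F,\qquad M=m(U).$$

Let $\chi(v)$ and $\psi(v)$ be the parities of the numbers of edges of $F'$ and of $U$, respectively, on the path from the root to $v$. Then $\chi\oplus\psi$ is the indicator of $S$ or of its complement. Label the ends by

$$\phi(p)=\chi(p)\oplus\psi(l(p)).$$

A link lies in $\delta(S)$ exactly when $\phi$ cuts it, unless the path from one of its ends $p$ to $l(p)$ meets $U$. Therefore

$$x(L\cap\delta(S))\le x[\phi]+M,\qquad Z[\phi]\le|(Z\cap\delta(S))\setminus F|+k+M.$$

It now suffices to prove

$$x[\phi]=O(k^2)\,(Z[\phi]+M+k). \tag{6}$$

*Irregular levels.* Mark the at most $2k$ gaps of the edges in $F'$. Along the list, $\chi$ changes only at marked gaps. So at each level $\phi$ splits at most $2k$ nodes. Call level $i$ *irregular* if one of the following holds:

* (i) $\phi$ cuts a link of $B_i$;
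* (ii) for some end $p$ of level $i$, the tree path from $l(p)$ to $r(p)$ meets $U$;
* (iii) two consecutive marked gaps are interior to a common piece of $\mathcal P_i$, but not to a common piece of $\mathcal P_{i-1}$.

Each level of type (ii) contributes at least 1 to $M$, because $r(p)$ is an end of a link in $Z$. Each pair of consecutive marked gaps causes (iii) at most once. So the number $I$ of irregular levels satisfies

$$I\le Z[\phi]+M+2k. \tag{7}$$

By Lemma 2.5(a), these levels contribute at most $18Z[\phi]+40kI$ to $x[\phi]$.

*Buried ends.* An end is *buried* if it lies between two marked gaps interior to its piece. Consider two consecutive marked gaps, and the first level $j$ at which they are interior to a common piece. All buried ends between them lie in that piece and have level at least $j$. By (P1), the buried ends of all levels together weigh at most $4k$.

*Runs of regular levels.* The remaining levels form at most $I+1$ maximal intervals. Fix one of them, $J$, with first level $j$. Group the marked gaps into *clusters*, two gaps being in the same cluster if they are interior to a common piece of $\mathcal P_{j-1}$. Since (iii) does not occur in $J$, for each $i\in J$ the marked gaps interior to a piece of $\mathcal P_i$, if there are any, form exactly one cluster. By (P3), no end of a link in $B_i$ is buried when $i\in J$.

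Let $K$ be a cluster with first gap $t$ and last gap $t'$. Call it *odd* if $\chi$ takes different values just before $t$ and just after $t'$. In that case fix an edge $g\in F'$ with exactly one gap in $K$. Since $g\notin U$, both of its vertices have the same $\psi$-value, which we denote by $\psi(g)$. We call $\mathrm{Left}(t)$ and $\mathrm{Right}(t')$ the flanks of the odd cluster.

We claim that *on each of these two flanks, $\phi$ takes a single value over all levels in $J$.* Let $p$ be an end in either flank, with level in $J$. Neither $l(p)$ nor $r(p)$ is buried, so $l(p)<t$ and $t'<r(p)$. The marked gaps between them are exactly those of $K$. Hence the tree path from $l(p)$ to $r(p)$ contains $g$. It avoids $U$, because (ii) fails, and so $\psi(l(p))=\psi(g)$. Moreover, $\chi(p)$ is the value of $\chi$ just before $t$ or just after $t'$, according to the flank. This proves the claim.

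Now take $i\in J$, and relabel each buried level-$i$ end $p$ with $\phi(l(p))$. The new labeling changes at most once at each node, and it cuts no link of $B_i$. A node that it splits has level-$i$ ends on both sides of an odd cluster, so its unburied ends lie in the flanks of that cluster. By Lemma 2.5(b), every level-$i$ link that is cut by $\phi$ and has no buried end has its ends in two such flanks, with opposite labels.

There are at most $4k$ such flanks. So the links with level in $J$ that are cut by $\phi$ and have no buried end are covered by at most $16k^2$ chains with level interval $J$. By the claim, $\phi$ cuts *every* link of these chains.

Scanning the levels in order, divide one of these chains into subchains of weight between 2 and 4, and a remainder of weight less than 2. Each subchain meets $R$. Hence the weight of the chain is at most 2 plus four times the number of its links in $R$.

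Adding all contributions, we obtain

$$x[\phi]\ \le\ 18Z[\phi]+40kI+4k+16k^2\bigl(4Z[\phi]+2(I+1)\bigr).$$

Together with (7), this gives (6). ■

### 2.4 Proof of Theorem 2.1

We first construct an integer vector $z$ with $cz\le O(k^2)\,cx+O(k)\,\mathrm{mst}$ such that, for an absolute constant $\kappa$,

$$x(\delta(S)\setminus F)\ \le\ \kappa k^2\bigl(z(\delta(S)\setminus F)+k\bigr)\qquad\forall S,\ \forall\text{ faults }F. \tag{8}$$

Take $T$ and $N_i$ from Lemma 2.4. Install $\lceil x_e\rceil$ on every edge that lies in $T$ or has $x_e\ge1$. This costs at most $2cx+c(T)$. Among the other edges, discard the most expensive ones until the discarded weight reaches 1 or no edge is left. This loses at most 2 in any cut, and every remaining edge costs at most $cx$. Let $L'$ be the set of remaining edges $e=ab$ with $d_T(a,b)>26\rho(e)$, and let $L''$ be the rest. An empty set needs no treatment.

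Apply Proposition 2.7 to $L'$, with $\ell=c$ and the sets $N_i$. Here $\Phi\le\beta cx+O(\mathrm{mst})$. Install one unit on each link of the resulting set $Z'$, and add $\lceil m\rceil$ on $T$.

Apply the proposition again to $L''$, now with $\ell=0$ and each $N_i$ consisting of the root. Since these links cost at most $cx$, we have $\Phi\le3\beta cx$. Install one unit on each link of the resulting set $Z''$, but ignore the vector $m$. Instead, define $m''$ by adding $x_e+1_{Z''}(e)$ along the whole tree path of each $e\in L''$, and add $\lceil m''\rceil$ on $T$. These paths cost at most $26\rho(e)$, so $cm''=O(k^2)\,cx$. The total cost is as claimed.

It remains to check (5) for $L''$, $Z''$ and $m''$. Given $S$ and $F$, define $F'$ and $U$ as before, and choose $S'$ with $T\cap\delta(S')=F'$. For the pair $(S',F')$ the term involving $m$ in (5) vanishes, so

$$x(L''\cap\delta(S'))\le O(k^2)\bigl(|Z''\cap\delta(S')|+k\bigr).$$

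If a link lies in exactly one of $\delta(S)$ and $\delta(S')$, its tree path meets $U$. Hence passing from $S'$ to $S$ changes both $x(L''\cap\delta(\cdot))$ and $|Z''\cap\delta(\cdot)|$ by at most $m''(U)$. Removing $F$ from $Z''$ loses at most $k$ more. This gives (5) for $L''$, and adding the bounds proves (8).

Finally, apply the construction to the vector $\kappa k^2(k+1)\,x$. The result costs $O(k^5)\,cx+O(k)\,\mathrm{mst}$ and satisfies

$$z(\delta(S)\setminus F)\ \ge\ (k+1)\,x(\delta(S)\setminus F)-k.$$

The right-hand side is at least $x(\delta(S)\setminus F)$ whenever the latter is at least 1.

The numbers of levels, copies and chains are polynomial in the input size, and the constructions in [3] and [24] take polynomial time. The only randomized step is Lemma 2.6. ■

## 3 A multicommodity model

We are now given commodities $j$ with ends $s_j,t_j$ and demands $d_j>0$. The pairs $s_jt_j$ are the edges of the *demand graph*. For each fault $F$ we are given demands $0\le d^F\le d$, with $d^\emptyset=d$. This allows a prescribed fraction of each commodity to be protected. It also allows an arbitrary list of faults, by setting $d^F=0$ for the others.

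A capacity vector is *survivable* if, for every fault $F$, it supports a fractional routing of $d^F$ in $G-F$. We assume that one exists, and compare four minimum costs:

* $\mathrm{OPT}$, over integer survivable vectors;
* $\mathrm{OPT}_0$, over integer vectors that support a routing of $d$ in $G$;
* $\mathrm{CUT}$, over real vectors $x\ge0$ satisfying (1);
* $\mathrm{LP}$, over real survivable vectors satisfying (1).

Clearly $\mathrm{OPT}_0\le\mathrm{OPT}$ and $\mathrm{CUT}\le\mathrm{LP}\le\mathrm{OPT}$. Cut conditions do not in general guarantee a routing. They nearly do once a no-fault routing is available.

**Lemma 3.1** *Suppose $y$ supports a routing of $d$ in $G$, and $z(\delta(S)\setminus F)\ge d^F(S)$ for all $S$ and $F$. Then $y+\gamma(y+z)$ is survivable, for an integer $\gamma=O(\log(k+1))$. Only flow that used a failed edge needs to be rerouted.*

Proof. Fix $F$. Decompose the no-fault routing into simple paths, and scale each commodity down to $d^F$. Keep the paths that avoid $F$. Of any other path, keep the initial segment up to the vertex $u$ at which it first enters an edge of $F$, and the final segment from the vertex $v$ at which it last leaves one. The kept flow fits in $y$.

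What remains is a demand $d'$ between such pairs $u,v$, and there are at most $\binom{2k}{2}$ of these pairs. If $S$ separates $u$ from $v$, then either it separates the ends of the original path, or one of the two kept segments crosses it. Thus

$$d'(S)\ \le\ d^F(S)+y(\delta(S)\setminus F). \tag{9}$$

So $y+z$ satisfies the cut condition for $d'$ in $G-F$. By [2], [20], capacities that satisfy the cut condition for $q$ commodities support a routing after multiplication by $O(\log(q+1))$. ■

**Theorem 3.2** *If the demand graph is connected and spans $V$, then*

$$\mathrm{OPT}\ \le\ O(\log(k+1))\,\bigl(\mathrm{OPT}_0+k^5\,\mathrm{CUT}\bigr).$$

*Suppose in addition that the faults with $d^F\ne0$ are listed in the input. Then any $\alpha$-approximate solution of the no-fault problem can be turned, in randomized polynomial time, into an integer survivable vector of expected cost $O((\alpha+k^5)\log(k+1))\,\mathrm{OPT}$.*

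Proof. The first statement follows from Corollary 2.2 and Lemma 3.1.

For the second, minimize $cx$ over real survivable vectors that satisfy $x(\delta(S)\setminus F)\ge1$ whenever $d^F(S)>0$. This linear program has polynomially many flow variables, and its cut constraints are separated by minimum cut computations. Its solution has $\mathrm{mst}\le2cx\le2\,\mathrm{OPT}$. Theorem 2.1 turns it into a vector $z$ to which Lemma 3.1 applies. ■

The no-fault problem is a special case of the survivable one. So for fixed $k$, and demands that connect all vertices, the two have the same randomized approximability up to a constant factor.

**Corollary 3.3** *If the demand graph is connected and spans $V$, then $\mathrm{OPT}\le O_k(\log n/\log\log n)\,\mathrm{LP}$. If, in addition, $G$ excludes a fixed minor, or all commodities share an end, then $\mathrm{OPT}/\mathrm{LP}$ is bounded independently of $n$.*

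Proof. We bound $\mathrm{OPT}_0$ by the method of Mansour and Peleg [22]. Suppose a subgraph costs at most $\lambda\,\mathrm{mst}$ and stretches each distance $\mathrm{dist}(s_j,t_j)$ by a factor of at most $t$. Route along its shortest paths and round the loads up. This gives

$$\mathrm{OPT}_0\le t\sum_jd_j\,\mathrm{dist}(s_j,t_j)+\lambda\,\mathrm{mst}\le(t+2\lambda)\,\mathrm{LP}.$$

For each integer $q\ge1$, every graph has such a subgraph with $t=O(q)$ and $\lambda=O(n^{1/q})$ [9]. Take $q=\lceil2\log n/\log\log n\rceil$. Both $t$ and $\lambda$ can be taken constant when a fixed minor is excluded [6], or when only distances from one vertex matter [17]. Now apply Theorem 3.2. ■

The usual large-girth construction shows that the first bound is tight, even with every facet of every single-cut polyhedron added.

**Proposition 3.4** *For each fixed $k$ there are arbitrarily large instances, with connected spanning demand graph and $d^F=d$, that have a survivable vector $x$ with the following properties. On every cut, $x$ lies in the integer hull of the inequalities (1) for that cut, and $\mathrm{OPT}/cx=\Omega(\log n/\log\log n)$.*

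Proof. Let $\Delta\ge k+2$. By a theorem of Erdős and Sachs, there is a $4\Delta$-regular graph of girth greater than $\Delta$ on $\Delta^{O(\Delta)}$ vertices. By a theorem of Mader, it has a $\Delta$-connected subgraph (see [12] for both). Deleting edges, we obtain a minimally $\Delta$-edge-connected graph $G$, which has $\Delta n/2\le|E|\le\Delta n$. Give each edge unit cost, and put a demand of $1/\Delta$ between its ends.

Let $x_e=(k+2)/\Delta$ for all $e$. This vector is survivable, since the demand of each failed edge can use any path of $G-F$. On a cut with $N\ge\Delta$ edges, every 0/1 vector with $\lceil N/\Delta\rceil+k$ ones satisfies (1), and $x$ dominates the average of these vectors. Also $cx\le(k+2)n$.

An integer solution that uses at least half of the edges costs at least $\Delta n/4$. Any other routes at least $\Delta n/4$ commodities on paths of at least $\Delta$ edges, and again costs at least $\Delta n/4$. Finally, $\Delta=\Omega(\log n/\log\log n)$. ■

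## 4 An extension to vertices without demand

So far every vertex has been an end of some commodity. The order of the gap is unchanged if some vertices only carry transit traffic. We eliminate such vertices by 0-extensions, an idea due to Moitra [23], and repeat the construction $k+1$ times to allow for faults.

**Theorem 4.1** *If the demand graph is connected, but does not necessarily span $V$, then $\mathrm{OPT}\le O_k(\log n/\log\log n)\,\mathrm{LP}$.*

Proof. We use the following result of [13]. Given a metric on at most $n$ points, nonnegative weights on pairs, and a nonempty subset $W$, there is a map $\pi$ onto $W$, fixing $W$, that increases the weighted sum of distances by a factor of at most $\theta=O(\log n/\log\log n)$.

Let $x$ attain $\mathrm{LP}$. Every cut that separates the vertices of the demand graph has $x$-value at least one. By [14], some tree $E_0$ of cost at most $2cx$ connects these vertices. The argument of Corollary 3.3, applied to their metric closure, gives $\mathrm{OPT}_0=O(\log n/\log\log n)\,cx$.

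For $j=0,\dots,k$ proceed as follows. Let $W_j$ be the vertex set of the connected edge set $E_j$. Each component of $G-E_j$ meets $W_j$. Apply the result above in each component, with its shortest-path metric and the weights $x$, to obtain $\pi:V\to W_j$.

Form a graph $G_j$ on $W_j$. It contains $E_j$, with the original costs and weights. For each $ab\notin E_j$ with $\pi(a)\ne\pi(b)$, it contains a new edge $\pi(a)\pi(b)$ of weight $x_{ab}$, whose cost is the distance between its ends in $G-E_j$. Apply Theorem 2.1 in $G_j$, and install the capacity of each new edge along a shortest path of $G-E_j$. This gives an integer vector $z^j$ on $G$ with

$$cz^j=O_k\bigl(\theta\,cx+c(E_j)\bigr).$$

Let $E_{j+1}$ be the union of $E_j$ and the support of $z^j$. By induction, $z=\sum_jz^j$ costs $O_k(\theta)\,cx$.

A fault $F$ misses one of the $k+1$ disjoint sets $E_{j+1}\setminus E_j$. Fix such a $j$ and its map $\pi$. For $S\subseteq V$, the set $\pi^{-1}(S\cap W_j)$ separates the same commodities as $S$. By (1), the cut of $S\cap W_j$ in $G_j$ therefore has weight at least $\lceil d^F(S)\rceil$ after $F\cap E_j$ is deleted. The rounded vector has the same property. The paths that carry its new edges avoid $F$, and so $z^j(\delta(S)\setminus F)\ge d^F(S)$. Lemma 3.1 completes the proof. ■

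For single faults, the constant-factor comparison of Theorem 3.2 needs no assumption on the demands. The short proof uses Jain's theorem to bypass the failed edge, much as in [10].

**Proposition 4.2** *If $k=1$, then $\mathrm{OPT}\le3\,\mathrm{OPT}_0+4\,\mathrm{CUT}$ for every demand graph.*

Proof. Let $y$ attain $\mathrm{OPT}_0$, let $x$ attain $\mathrm{CUT}$, and put $w=2(x+y)$. Write $\lambda_w(u,v)$ for the minimum $w$-capacity of a cut separating $u$ from $v$. Jain's theorem [15] rounds a fractional solution of integer pairwise connectivity requirements, within integer upper bounds, at no more than twice the cost. Apply it with $\lfloor w\rfloor$ already installed. We obtain an integer vector $z\le\lceil w\rceil$ with $cz\le2cy+4cx$ and $\lambda_z(u,v)\ge\lfloor\lambda_w(u,v)\rfloor$ for all $u,v$.

Suppose $e=uv$ fails. The demand $d'$ in the proof of Lemma 3.1 is then a single demand between $u$ and $v$. By (9), (1) and the integrality of $y$, we have $\lambda_w(u,v)\ge w_e+2\lceil d'\rceil$. If $d'>0$, it follows that $\lambda_z(u,v)-z_e\ge2\lceil d'\rceil-1\ge d'$. So $z$ carries $d'$ in $G-e$, and $y+z$ is survivable. ■

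### 4.1 Open questions

We have not optimized the constants, and the one in Lemma 2.6 is large. The worst-case gap in Corollary 2.2 lies between $k+1$ and $O(k^5)$. For $k\ge2$, we do not know whether $\mathrm{OPT}=O_k(\mathrm{OPT}_0+\mathrm{CUT})$ holds for every demand graph. Example 2.3 shows that a rounding theorem for vertex faults of unbounded degree would need a stronger hypothesis than a cheap spanning tree.
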